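\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Las}{Las}
\DeclareMathOperator{\Shor}{Shor}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{The Lasserre Hierarchy versus the Shor Relaxation\\
for Perturbed and Random\\ Nonconvex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the Lasserre hierarchy adds to the Shor relaxation of a quadratically constrained quadratic program (QCQP) over a ball in $\RR^n$. Take an arbitrary instance and add a small Gaussian perturbation to its constraint matrices. We show that, up to small changes of the right-hand sides, the level-$d$ bound then lies between two versions of the Shor bound in which the spectral norm of $X-xx^T$ is capped. Up to logarithmic factors, both caps are inverse polynomials in $d$. This holds for $n^{\Omega(1)}$ levels, even when all products of constraints are included. For random Gaussian QCQPs with nonnegative right-hand sides and at most $n^{1+\delta}$ constraints, where $\delta>0$ is a small absolute constant, we deduce that $n^\delta$ levels improve the Shor bound by only $O(n^{-\delta})$. Thus one of these levels is asymptotically exact if and only if the first level is. Our main tool is a general criterion for constructing pseudo-moments, which we prove with a matrix martingale.
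\end{abstract}

\section{Introduction}

This paper concerns the {\em quadratically constrained quadratic program\/} (QCQP)
\begin{align}
\min \ \ & q_0(x):=x^TCx+2c^Tx \label{equ:qcqp}\\
\st \ \ & q_i(x):=x^TA_ix+2a_i^Tx\le b_i \quad (i=1,\ldots,m), \qquad x^Tx\le t, \nonumber
\end{align}
where $x\in\RR^n$ and $C,A_i$ belong to the space $\SSS^n$ of symmetric matrices. For
\[
Y=Y(x,X):=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}
\]
write $q_0(Y):=C\bullet X+2c^Tx$ and $q_i(Y):=A_i\bullet X+2a_i^Tx$, and let $q:=(q_1,\ldots,q_m)$. The {\em Shor relaxation\/} \cite{Shor} of (\ref{equ:qcqp}) is the semidefinite program
\begin{equation}\label{equ:shor}
\min\,\{\,q_0(Y): q(Y)\le b,\ \tr X\le t,\ Y=Y(x,X)\succeq0\,\}.
\end{equation}

Problem (\ref{equ:shor}) is the first level of the hierarchy of Lasserre \cite{Lasserre} and Parrilo \cite{Parrilo}. Put $g_i:=b_i-q_i$ and $g_{m+1}:=t-x^Tx$. A linear functional $L$ on polynomials of degree at most $2d$ is {\em feasible at level $d$\/} if $L(1)=1$ and
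\begin{equation}\label{equ:las}
L(g_{i_1}\cdots g_{i_k}f^2)\ge0\qquad\text{whenever } k\ge0 \text{ and } k+\deg f\le d .
\end{equation}
We write $\Las_d(b,t)$ for the infimum of $L(q_0)$ over such $L$. The usual hierarchy imposes (\ref{equ:las}) only for $k\le1$. The terms with $k\ge2$ add products of constraints, such as the RLT inequalities. Our theorems hold for both versions.

\subsection{Covariance bounds}

Call $W:=X-xx^T\succeq0$ the {\em covariance\/} of $Y$. The Shor relaxation is exact when it has an optimal solution with $W=0$. Burer and Ye \cite{BY}, Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK1,WK2}, and Locatelli \cite{Locatelli}, among others, give conditions on the data that guarantee this. When exactness fails, the standard remedy is to move up the hierarchy, and we would like to know what is gained by doing so.

Our answer uses the {\em capped\/} Shor bound
\[
\Shor_\kappa(b,t):=\min\,\{\,q_0(Y): Y\text{ is feasible for (\ref{equ:shor}) and }\|W\|\le\kappa\,\}.
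\]
It equals the Shor bound for $\kappa\ge t$ and the optimal value of (\ref{equ:qcqp}) for $\kappa=0$. The cap is not a convex constraint, and we use it only as a yardstick.

In Section \ref{sec:arbitrary}, we note that every instance satisfies $\Las_d(b,t)\ge\Shor_\kappa(b,t)-\epsilon$ with $\kappa$ of order $(\epsilon^2d)^{-1/4}$. This is an application of the conditioning and reweighting ideas of \cite{BRS,BKS}. On special instances the hierarchy does much more than this. Our main result, in Section \ref{sec:perturbed}, is that a small random perturbation of an arbitrary instance removes this extra strength. After the perturbation, with high probability,
\[
\Las_d(b',t+\epsilon)\le\Shor_\kappa(b,t)+\epsilon
\qquad\text{for}\qquad
\kappa=\Big(\frac{\epsilon}{\alpha d\log n}\Big)^{O(1)}
\]
and some $b'$ close to $b$. Here $\alpha$ bounds both $m/n$ and the size of the data relative to the noise, and $\alpha$, $d$ and $1/\epsilon$ may be small powers of $n$. Together, the two inequalities describe the hierarchy in the smoothed setting \cite{ST}, up to a polynomial change of level, in terms of first and second moments alone.

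Earlier limitations of the hierarchy on dense random data concern particular problems, such as planted clique \cite{BHKKMP}, tensor and sparse principal components \cite{HKPRSS,PR}, and the Sherrington--Kirkpatrick model \cite{GJJPR}. The closest results to ours are for degree 4, that is, for level 2. Mohanty, Raghavendra, and Xu \cite{MRX} lift suitable level-1 solutions over the hypercube to level 2. Hsieh and Kothari \cite{HK} show that level 2 cannot refute $n^2/\mathrm{polylog}(n)$ random homogeneous quadratic equations. We allow fewer constraints than \cite{HK} and treat only inequalities, but we reach polynomially many levels and start from arbitrary data.

Like most of these papers, we obtain our candidate functional by the {\em pseudo-calibration\/} method of Barak et al.\ \cite{BHKKMP}. Its positivity is usually proved by an approximate combinatorial factorization of the moment matrix \cite{BHKKMP,PR}. In Section \ref{sec:tool}, we instead reveal the noise as a Brownian motion, as in Eldan's stochastic localization \cite{Eldan}, and follow an exact block Cholesky factorization with It\^o's formula.

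\subsection{Covariance bounds under data randomness}

Burer and Ye \cite{BY} asked whether a random QCQP with many constraints, and no planted solution, can be solved globally by semidefinite programming. For a model with a convex objective, they stated that the Shor relaxation is exact with high probability when $m$ is polynomial in $n$, and they conjectured the same for a random objective. A correction to that paper appeared later \cite{BYc}. Subsequent exactness results concern few constraints \cite{Locatelli,WK2}. In particular, \cite{WK2} treats Gaussian matrices with $m$ fixed.

In Section \ref{sec:random}, we also use Gaussian matrices, and we allow up to $n^{1+\delta}$ constraints. We show that a cap $\kappa$ of order $n^{-1/15}$ barely changes the Shor bound. It follows that the first $n^\delta$ levels all give asymptotically the same bound. So, in this range and as far as asymptotic values are concerned, the question of Burer and Ye has the same answer at every one of these levels. We also exhibit random QCQPs with a linear objective and $O(n)$ constraints on which all these levels have a constant gap.

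\subsection{Assumptions and basic setup}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius and nuclear norms, and $(\cdot)_+$ for the positive part. Constants in $O(\cdot)$ are absolute, $n$ exceeds an absolute constant in all probabilistic statements, and an infeasible problem has value $+\infty$. The following normalization is used throughout.

\begin{assumption}\label{ass:norm}
$\|C\|\le1$, $\|c\|\le1$, and $0<t\le1$.
\end{assumption}

We measure the size of the constraints by
\[
\Gamma(A,a):=\max_{\|y\|=1}\Big(\Big\|\sum_iy_iA_i\Big\|+\Big\|\sum_iy_ia_i\Big\|\Big).
\]
For $Y=Y(x,X)$ and $Y'=Y(x',X')$, it satisfies
\begin{equation}\label{equ:lip}
\|q(Y)-q(Y')\|\le\Gamma(A,a)\,\big(\|X-X'\|_{\rm nuc}+2\|x-x'\|\big).
\end{equation}
A {\em standard Gaussian\/} matrix in $\SSS^n$ is $G=(B+B^T)/2$, where $B$ has independent $N(0,1)$ entries. Thus $G\bullet X\sim N(0,\|X\|_F^2)$. Our perturbation model is as follows.

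\begin{assumption}\label{ass:noise}
$A_i=\bar A_i+G_i$, where $G_1,\ldots,G_m$ are independent standard Gaussian matrices and all other data are fixed. The number $\alpha\ge1$ satisfies $m\le\alpha n$ and $\Gamma(\bar A,a)\le\sqrt{\alpha n}$.
\end{assumption}

The noise has size $\Gamma(G,0)=O(\sqrt{m+n})$, by Lemma \ref{lem:gauss} below. The constraints of any instance can be rescaled so that $\Gamma(\bar A,a)=\sqrt{\alpha n}$. So when $m=O(n)$, Assumption \ref{ass:noise} describes an arbitrary QCQP subject to a perturbation of relative size $O(\alpha^{-1/2})$.

For a polynomial $f$ in standard Gaussian variables, $\|f\|_p$ denotes its $L^p$ norm. We use Gaussian concentration for Lipschitz functions and the hypercontractive inequality $\|f\|_p\le(p-1)^{\deg(f)/2}\|f\|_2$ for $p\ge2$. See \cite{Janson} for the latter and for background on Hermite polynomials.

\section{Arbitrary QCQPs}\label{sec:arbitrary}

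We begin with the easy direction, which involves no randomness.

\begin{proposition}\label{pro:lower}
There is an absolute constant $K$ such that, for all $\kappa,\epsilon\in(0,1]$ and $d\ge K\epsilon^{-2}\kappa^{-4}$, we have $\Las_d(b,t)\ge\Shor_\kappa(b,t)-\epsilon$.
\end{proposition}

\begin{proof}
We use (\ref{equ:las}) only with $k\le1$. Let $L$ be feasible at some level $j\ge3$, and define $\Phi(L):=L(q_0)-\epsilon\|L(x)\|^2\in[-4,3]$. Suppose that the covariance of $L$ has norm greater than $\kappa$. Then there is a unit vector $e$ such that $\lambda(x):=e^T(x-L(x))$ satisfies $L(\lambda^2)>\kappa$.

Each of $4-\lambda^2$, $3\pm q_0$, and $1\pm e'^Tx$ with $\|e'\|=1$ is a sum of squares of affine functions plus a nonnegative multiple of $g_{m+1}$. Hence $L(\lambda^4q_0)$, $L(\lambda^4e'^Tx)$, and $L(\lambda^i)$ for $i\le5$ are all $O(1)$. For small $s>0$, let
\[
p_\pm:=(1\pm s\lambda-s^2\lambda^2/2)^2=1\pm(2s\lambda-s^3\lambda^3)+s^4\lambda^4/4 .
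\]
Then $L(p_\pm)=1+O(s^3)$, and $L_\pm(f):=L(p_\pm f)/L(p_\pm)$ is feasible at level $j-2$. Average $L_+$ and $L_-$ with weights proportional to $L(p_\pm)$. The result agrees with $L$ on $q_0$ and on $x$ up to $O(s^4)$, while $L_\pm(\lambda)=\pm2sL(\lambda^2)+O(s^3)$. So, if $s^2/\kappa$ is small, the same average of $\Phi(L_\pm)$ is at most
\[
\Phi(L)-\epsilon s^2\kappa^2+O(s^4).
\]
Take $s^2$ to be a small constant times $\epsilon\kappa^2$. Then one of $L_\pm$ lowers $\Phi$ by a constant times $\epsilon^2\kappa^4$.

This step can be repeated only $O(\epsilon^{-2}\kappa^{-4})$ times. Starting from any $L$ feasible at level $d$, we therefore reach a feasible $L'$ with covariance at most $\kappa$ in norm and $\Phi(L')\le\Phi(L)$. Thus $\Shor_\kappa(b,t)\le L'(q_0)\le L(q_0)+\epsilon$.
\end{proof}

\section{Pseudo-Moments from Gaussian Noise}\label{sec:tool}

This section does not refer to (\ref{equ:qcqp}). Let $N$ be sufficiently large, and let $z$ be a standard Gaussian vector with at most $N$ coordinates. Give each $z_j$ an integer {\em weight\/} $w_j\in[1,\log_2N]$. The weight of the Hermite product $\prod_j\mathrm{He}_{\nu_j}(z_j)$ is $\sum_jw_j\nu_j$. Let $H_k$ be the span of the products of weight $k$, let $P_k$ be the orthogonal projection onto $H_k$, and put $H_{\le k}:=H_0\oplus\cdots\oplus H_k$. Note that $\dim H_{\le k}\le(N+1)^k$. Define
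\[
\|f\|_*^2:=\sum_k4^{-k}\|P_kf\|_2^2 .
\]

Suppose that some polynomials in $z$ and a noise vector $B$ would be small if $B$ were shifted by $h(z)$. The next theorem says that, for suitable $h$, low-degree sums of squares cannot rule out that they are small without the shift.

\begin{theorem}\label{the:tool}
Let $d\ge1$ be an integer and $\ell:=d\log N$. Let $h=(h_e)$ be a vector of at most $N$ polynomials in $z$ of degree at most $4$, and let $B=(B_e)$ be a standard Gaussian vector independent of $z$. Let $\Delta_i(z,B)$ be at most $N$ polynomials of degree at most $2$ in $z$ and at most $1$ in $B$. Suppose that all coefficients are at most $N$ in absolute value, and that
\begin{align}
&\textstyle\sum_e\|h_ef\|_*^2\le\ell^{-26}\|f\|_*^2 &&\text{whenever }\deg f\le\ell^5, \label{equ:H1}\\
&\|\Delta_i(z,B+h(z))\|_{\ell^3}\le1 &&\text{for all } i. \label{equ:H2}
\end{align}
Then, with probability at least $1-2/N$ over $B$, there is a linear functional $L$ on polynomials in $z$ such that $L(1)=1$ and, for all $i$ and all $f$ of degree at most $d$,
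\[
L(f^2)\ge0,\qquad L\big(\Delta_i(\cdot,B)^2f^2\big)\le4L(f^2).
\]
\end{theorem}

The proof requires three lemmas. Put $\theta:=\ell^{-13}$, $w:=4\lceil\log_2N\rceil$, and $k_1:=wd$. Let $p$ be the least integer with
\begin{equation}\label{equ:p}
4^p\ge16^{k_1+1}\cdot2N^2(3N+3)^{k_1},
\end{equation}
and put $R:=10(k_1+pw)+4$ and $D:=2wR$. Then $w=O(\ell)$, $p=O(\ell^2)$, $R=O(\ell^3)$, and $D=O(\ell^4)$. In particular, $4p\le\ell^3$ and $D\le\ell^5$.

Let $B(t)$ be a standard Brownian motion with $B(1)=B$; in this section $t$ denotes time. With a formal variable $\rho$, expand
\[
\exp\big(\rho\,B(t)^Th(z)-\rho^2t\|h(z)\|^2/2\big)=\sum_{r\ge0}\rho^r\mathcal E_r(t,z).
\]
Each $\mathcal E_r(t,\cdot)$ lies in $H_{\le wr}$. Our candidate is the pseudo-calibrated functional
\[
L_0(f):=\EE_z\Big[f(z)\sum_{r\le R}\mathcal E_r(1,z)\Big].
\]

\subsection{A factorization and its dynamics}

We work with formal series $F=\sum_r\rho^rF_r$ of operators on polynomials whose blocks $F_r^{jk}:H_k\to H_j$ vanish for $|j-k|>wr$. These series form an algebra that is closed under transposition. Every block of a product is a finite sum, and every series with constant term $I$ is invertible. Let $F^-$ and $F^0$ retain only the blocks with $j<k$ and $j=k$, respectively.

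We identify a polynomial with the symmetric operator of multiplication by it. Then $\rho h_e$ and $M:=\sum_r\rho^r\mathcal E_r(t,\cdot)$ belong to the algebra, and $dM=\sum_e\rho Mh_e\,dB_e$. Define $U$ by
\[
U_0:=I,\qquad U_r:=-\Big(\sum_{s=1}^rM_sU_{r-s}\Big)^-,
\]
so that $(MU)^-=0$. Put $S:=U^TMU$ and $K_e:=U^{-1}(\rho h_e)U$. All blocks of these series are polynomials in $(t,B(t))$, and $U=S=I$ at time $0$.

\begin{lemma}\label{lem:ito}
The series $S$ is block diagonal, each $SK_e$ is symmetric, and
\begin{align*}
dU&=-\sum_eUK_e^-\,dB_e+U\Big(\sum_eK_eK_e^-\Big)^-dt,\\
dS&=\sum_eSK_e^0\,dB_e-S\Big(\sum_eK_eK_e^-\Big)^0dt .
\end{align*}
\end{lemma}

\begin{proof}
Neither $U^T$ nor $MU$ has blocks with $j<k$, so $S$ has none. Being symmetric, $S$ is block diagonal, and $S=(MU)^0$. Also, $SK_e=U^T(\rho Mh_e)U$ is symmetric because $Mh_e$ is a series of multiplication operators.

Write $dU=U(\sum_e\Phi_e\,dB_e+\Psi\,dt)$, where $\Phi_e=\Phi_e^-$ and $\Psi=\Psi^-$. It\^o's formula gives
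\[
d(MU)=MU\Big[\sum_e(K_e+\Phi_e)\,dB_e+\Big(\Psi+\sum_eK_e\Phi_e\Big)dt\Big].
\]
At all times, $MU$ and its inverse have no blocks with $j<k$. So the coefficients in the bracket have none. This forces $\Phi_e=-K_e^-$ and $\Psi=(\sum_eK_eK_e^-)^-$. Taking diagonal blocks gives the formula for $dS$.
\end{proof}

We measure a series by the seminorm
\[
\tn F:=\max_{k\le D}\ \sum_{r:\,k+wr\le D}\ \sum_j2^{r+j-k}\|F_r^{jk}\| .
\]
It satisfies $\tn I=1$ and $\tn{FF'}\le\tn F\,\tn{F'}$. Indeed, the factors $2^{r+j-k}$ are multiplicative, and if $F_r^{jl}(F')_{r'}^{lk}\ne0$ and $k+w(r+r')\le D$, then $l\le k+wr'$ and so $l+wr\le D$.

For a family of matrices $(F_e)$, let
\[
\row(F):=\Big\|\sum_eF_eF_e^T\Big\|^{1/2},\qquad \col(F):=\Big\|\sum_eF_e^TF_e\Big\|^{1/2}.
\]
For a family of series, define $\tn F_{\row}$ and $\tn F_{\col}$ by using these quantities in place of the block norms. Multiplying the family on either side by one series $F'$ increases each of them by a factor of at most $\tn{F'}$. Likewise, $\tn{\sum_eF_eF'_e}\le\tn F_{\row}\tn{F'}_{\col}$. Deleting blocks increases none of these seminorms.

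\begin{lemma}\label{lem:control}
With probability at least $1-e^{-\ell^6/4}$, we have $\tn{U-I}\le\frac12$ and $\tn{S-I}\le\frac12$ at time $1$.
\end{lemma}

\begin{proof}
Stop the process when either seminorm first reaches $\frac12$. Until then, $U^{\pm1}$ and $S^{\pm1}$ have seminorm at most $2$. By (\ref{equ:H1}), $\row(h^{jk})=\col(h^{kj})\le\theta2^{k-j}$ for $j,k\le D$. Hence $\tn{\rho h}_{\row}\le2(2w+1)\theta$. With $T_e:=SK_e$, it follows that
\[
\tn K_{\row}=O(w\theta),\qquad \tn T_{\row}=O(w\theta).
\]
The symmetry of $T_e$ turns the second estimate into a column estimate:
\[
\tn{T^-+T^0}_{\col}
=\max_{k\le D}\sum_{j\le k}4^{j-k}\sum_{r:\,k+wr\le D}2^{r+k-j}\row(T_r^{kj})
\le\tfrac43\tn T_{\row}.
\]
Since $S$ is block diagonal, $\tn{K^-+K^0}_{\col}=O(w\theta)$ as well. So, in both equations of Lemma \ref{lem:ito}, the coefficients of $dB_e$ have row and column seminorms $O(w\theta)$, and the drift has seminorm $O(w^2\theta^2)$.

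We now use a standard matrix martingale bound (compare \cite{Tropp}). If $Z=\int_0^1\sum_eF_e\,dB_e$ is $n_1\times n_2$, with $F$ adapted and $\row(F),\col(F)\le\sigma$, then
\[
\Prob(\|Z\|\ge s\sigma)\le(n_1+n_2)e^{-s^2/2}.
\]
To see this, pass to the symmetric dilation, note that the drift of $\tr e^{\lambda Z}$ is at most $\frac12\lambda^2\sigma^2\tr e^{\lambda Z}$, and apply Markov's inequality.

Apply this bound with $s=\ell^3$ to every block of the two stopped martingale terms that appears in the seminorm. The total failure probability is at most $4(D+1)^3(N+1)^De^{-\ell^6/2}\le e^{-\ell^6/4}$. Outside this event, both stopped seminorms at time $1$ are
\[
O(D^2\ell^3w\theta+w^2\theta^2)=O(1/\ell)<\tfrac12 .
\]
So the process was not stopped.
\end{proof}

\subsection{Positivity and the constraints}

\begin{lemma}\label{lem:pos}
On the event of Lemma \ref{lem:control}, $L_0(f^2)\ge16^{-k-1}\|f\|_2^2$ for all $f\in H_{\le k}$ and $3\le k\le k_1+pw$.
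\end{lemma}

\begin{proof}
The series $U$, $V:=U^{-1}$, and $S$ preserve $H_{\le k}$. So the identities $M=V^TSV$ and $UV=I$ survive compression to $H_{\le k}$, and we work with the compressions. Since $k+wR\le D$, each $F\in\{U,V,S\}$ satisfies
\[
\sum_{r\le R}2^r\|F_r\|\le2(k+1)2^k\le4^k .
\]
Write $[F]:=\sum_{r\le R}F_r$. Bounding the terms of total order greater than $R$ gives
\[
\big\|[M]-[V]^T[S][V]\big\|\le2^{-R}64^k,\qquad
\big\|[U][V]-I\big\|\le2^{-R}16^k\le\tfrac12 .
\]
The second bound implies $\|[V]f\|_2\ge\frac124^{-k}\|f\|_2$. Also $[S]\succeq\frac12I$. Because $R\ge10k+4$, we get $[M]\succeq(\frac18-\frac1{16})16^{-k}I$. Finally, $L_0(f^2)=\langle f,[M]f\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:tool}]
Let $\mathcal G$ be the event of Lemma \ref{lem:control}. Fix $\Delta=\Delta_i$ and define $\Theta:=\sum_\phi L_0(\Delta^{2p}\phi^2)$, where $\phi$ ranges over the normalized Hermite products in $H_{\le k_1}$. For fixed $z$, the Gaussian shift formula reads
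\[
\sum_r\rho^r\,\EE_B\big[\Delta(z,B)^{2p}\mathcal E_r(1,z)\big]=\EE_B\big[\Delta(z,B+\rho h(z))^{2p}\big].
\]
The right side is a polynomial in $\rho$ of degree at most $2p\le R$. Setting $\rho=1$ and using Cauchy--Schwarz, (\ref{equ:H2}), and hypercontractivity, we find
\[
\EE\,\Theta=\sum_\phi\EE\big[\phi(z)^2\Delta(z,B+h(z))^{2p}\big]\le\sum_\phi\|\phi\|_4^2\le(3N+3)^{k_1}.
\]
Next, $\Theta$ is the $z$-average of a polynomial in $(z,B)$ of degree $O(R)$ whose coefficients have absolute sum $(NR)^{O(R)}$. Hence $\|\Theta\|_2\le(NR)^{O(R)}=e^{O(\ell^4)}$, and the complement of $\mathcal G$ contributes at most $1$ in absolute value to $\EE\,\Theta$. On $\mathcal G$ we have $\Theta\ge0$ by Lemma \ref{lem:pos}. By Markov's inequality and a union bound, with probability at least $1-2/N$, the event $\mathcal G$ holds and $\Theta\le2N^2(3N+3)^{k_1}$ for every $i$.

Now let $0\ne f\in H_{\le k_1}$; this space contains all polynomials of degree at most $d$. Put $s_j:=L_0(\Delta^{2j}f^2)$ for $0\le j\le p$. By Lemma \ref{lem:pos} and Cauchy--Schwarz, $s_j\ge0$, $s_0\ge16^{-k_1-1}\|f\|_2^2$, and $s_j^2\le s_{j-1}s_{j+1}$. Also $s_p\le\Theta\|f\|_2^2$, because $\Theta$ is the trace of a positive semidefinite form. Hence, by (\ref{equ:p}),
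\[
(s_1/s_0)^p\le s_p/s_0\le16^{k_1+1}\Theta\le4^p .
\]
The functional $L:=L_0/L_0(1)$ therefore has the required properties.
\end{proof}

\section{Perturbed QCQPs}\label{sec:perturbed}

We can now prove our main result, the converse of Proposition \ref{pro:lower}.

\begin{theorem}\label{the:main}
Suppose Assumptions \ref{ass:norm} and \ref{ass:noise} hold. Let $d\ge1$ and $\epsilon\in(0,1]$, and put
\[
P:=\frac{\alpha d\log n}{\epsilon},\qquad\kappa:=P^{-360}.
\]
If $\kappa\ge1/n$, then with probability at least $1-1/n$ there is $b'\ge b$ such that $\|b'-b\|\le\epsilon\sqrt n$ and
\[
\Las_d(b',t+\epsilon)\le\Shor_\kappa(b,t)+\epsilon .
\]
If all $\bar A_i=0$, then one can take $b'=b$.
\end{theorem}

Both sides refer to the perturbed instance. The idea of the proof is as follows. If $Y$ is feasible for (\ref{equ:shor}), then a Gaussian vector $u\sim N(x,W)$ satisfies the constraints on average, but the values $q_i(u)$ fluctuate. We reserve a small block of variables $v$ and use Theorem \ref{the:tool} to make the noise terms $v^TG_iv$ cancel all $m$ fluctuations at once. The cap on $W$ is what makes (\ref{equ:H1}) hold.

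The first lemma lets us repair small violations of the constraints in (\ref{equ:shor}).

\begin{lemma}\label{lem:gauss}
Let $G_1,\ldots,G_m\in\SSS^n$ be independent standard Gaussian matrices, with $m\le n^{3/2}$. With probability $1-O(e^{-n})$:
\begin{enumerate}
\item[(a)] $\Gamma(G,0)=O(\sqrt{m+n})$;
\item[(b)] for every $r\in\RR^m$ there is $E\succeq0$ with $G_i\bullet E=r_i$ for all $i$ and $\|E\|=O(\|r\|n^{-3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G(y):=\sum_iy_iG_i$, which is standard Gaussian when $\|y\|=1$. For unit vectors $y,e,e'$, the trilinear form $e^TG(y)e'$ is Gaussian with variance at most $1$. A union bound over constant-mesh nets of the three spheres gives (a).

For (b), the convex set $\{(G_i\bullet E)_i:0\preceq E\preceq I\}$ has support function $y\mapsto\tr G(y)_+$. So it suffices to bound this function below by a constant times $n^{3/2}$ on the unit sphere. For fixed $y$, its mean has this order by the semicircle law. The map $G\mapsto\tr G_+$ is $\sqrt n$-Lipschitz in the Frobenius norm, so the value is at least half its mean with probability $1-e^{-\Omega(n^2)}$. Moreover, $\max_{\|y\|=1}\|G(y)\|_F$ is the norm of an $m\times\binom{n+1}2$ Gaussian matrix, so it is $O(n)$ with the same probability. The support function is then $O(n^{3/2})$-Lipschitz, and a net of small constant mesh, with $e^{O(m)}$ points, completes the proof.
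\end{proof}

The second lemma will verify (\ref{equ:H1}).

\begin{lemma}\label{lem:mult}
Let $q$ be a fixed constraint map with $\Gamma(A,a)\le\Gamma$. Let $\xi$ and $v\in\RR^{n'}$, $n'\ge2$, be independent standard Gaussian vectors. Put $u:=x+W^{1/2}\xi$, where $\|x\|^2+\tr W\le2$ and $\|W\|\le2\kappa$ with $0<\kappa<1$, and put $\chi_i:=q_i(u)-\EE q_i(u)$. Give the coordinates of $\xi$ weight $\lceil\log_2\kappa^{-1/6}\rceil$ and those of $v$ weight $\lceil\log_2n'^{1/4}\rceil$. Then, for $D\ge1$ and $\deg f\le D$,
\[
\Big(\sum_{i,j,k}\|\chi_iv_jv_kf\|_*^2\Big)^{1/2}=O\big(D^2\Gamma\kappa^{1/6}\sqrt{n'}\big)\,\|f\|_* .
\]
\end{lemma}

\begin{proof}
Let $Z$ act as $2^k$ on $H_k$, so that $\|f\|_*=\|Z^{-1}f\|_2$. We bound the column norms of the families $(Z^{-1}v_jZ)_j$ and $(Z^{-1}\chi_iZ)_i$ on polynomials of degree at most $D+2$, and then multiply the bounds.

Multiplication by a coordinate $z_j$ equals $\partial_j^*+\partial_j$. Conjugation by $Z$ multiplies these two terms by $2^{-w_j}$ and $2^{w_j}$. We have $\sum_j\|\partial_jf\|_2^2\le\deg(f)\|f\|_2^2$ and $\|\partial_j^*f\|_2^2=\|f\|_2^2+\|\partial_jf\|_2^2$. So $(Z^{-1}v_jZ)_j$ has column norm $O(\sqrt D\,n'^{1/4})$.

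Next, $\chi_i=2p_i^T\xi+\xi^TQ_i\xi-\tr Q_i$, where $p_i:=W^{1/2}(A_ix+a_i)$ and $Q_i:=W^{1/2}A_iW^{1/2}$. For a number $\zeta\in[\kappa^{-1/6},2\kappa^{-1/6}]$, and with derivatives taken in $\xi$,
\[
Z^{-1}\chi_iZ=2\zeta^{-1}p_i^T\partial^*+\zeta^{-2}\partial^{*T}Q_i\partial^*
+2\,\partial^{*T}Q_i\partial+2\zeta\,p_i^T\partial+\zeta^2\partial^TQ_i\partial .
\]
Identify the Hermite polynomials of degree $k$ isometrically with symmetric $k$-tensors. Then $\partial_j$ is $\sqrt k$ times a contraction, and $\partial_j^*$ is $\sqrt{k+1}$ times a symmetrized tensor product. So, apart from the powers of $\zeta$, the five families have column norms at most $O(D)$ times
\[
\Big(\sum_i\|p_i\|^2\Big)^{\frac12},\ \ \Big(\sum_i\|Q_i\|_F^2\Big)^{\frac12},\ \
\Big\|\sum_iQ_i^2\Big\|^{\frac12},\ \
\max_{\|y\|=1}\Big\|\sum_iy_ip_i\Big\|,\ \
\max_{\|y\|=1}\Big\|\sum_iy_iQ_i\Big\|_F,
\]
respectively. The first two quantities are $O(\Gamma)$, because (\ref{equ:lip}) gives
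\[
\sum_i\big(4\|p_i\|^2+2\|Q_i\|_F^2\big)=\sum_i\|\chi_i\|_2^2\le\EE\|q(u)\|^2\le\Gamma^2\,\EE(\|u\|^2+2\|u\|)^2 .
\]
The last three are $O(\Gamma\sqrt\kappa)$. For the third, expanding $W$ in eigenvectors gives $\sum_i\|Q_ie\|^2\le\Gamma^2\tr(W)\|W^{1/2}e\|^2$ for every $e$. The fourth is immediate. The fifth is at most $\Gamma\|W\|_F\le\Gamma(\|W\|\tr W)^{1/2}$. Hence $(Z^{-1}\chi_iZ)_i$ has column norm
\[
O\big(D\Gamma(\zeta^{-1}+\zeta^2\sqrt\kappa)\big)=O(D\Gamma\kappa^{1/6}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Since $P\ge\log n$, any positive power of $P$ exceeds any absolute constant. Put
\[
\sigma:=P^{-1},\qquad\tau:=P^{-2},\qquad\eta:=P^{-26}.
\]
Partition $\{1,\ldots,n\}$ into $T:=\lceil P^2\rceil$ blocks of nearly equal size. With probability $1-O(ne^{-n/2})$, Lemma \ref{lem:gauss}(a) holds for the $G_i$, and Lemma \ref{lem:gauss}(b) holds for their principal submatrices on the complement of each block.

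\medskip\noindent{\em Step 1: a solution that ignores one block.}
For each block $J$, consider minimizing $q_0(Y)$ over those $Y(x,X)\succeq0$ that vanish in the rows and columns indexed by $J$ and satisfy
\begin{equation}\label{equ:QJ}
\tr X\le t+\epsilon/2,\qquad\|W\|\le2\kappa,\qquad\|(q(Y)+\sigma\one-b)_+\|\le\omega .
\end{equation}
Here $\omega:=0$ if all $\bar A_i=0$, and $\omega:=\epsilon\sqrt n/2$ otherwise. When this problem is feasible, let $Y_J$ be its lexicographically smallest optimal solution. It does not depend on the $J\times J$ blocks of the $G_i$.

We may assume that $\Shor_\kappa(b,t)$ is finite and attained at some $Y$. We claim that, for at least one $J$, the solution $Y_J$ exists and
\begin{equation}\label{equ:goodJ}
q_0(Y_J)\le\Shor_\kappa(b,t)+\epsilon/2 .
\end{equation}
Choose $J$ with $\tr X_{JJ}\le1/T$, and obtain $Y'$ by zeroing the rows and columns in $J$. This increases neither $\tr X$ nor $\|W\|$. By Cauchy--Schwarz, $\|X-X'\|_{\rm nuc}\le2/\sqrt T$ and $\|x-x'\|\le1/\sqrt T$. So the objective changes by $O(1/P)=o(\epsilon)$. By (\ref{equ:lip}), the vector $r:=q(Y)-q(Y')-\sigma\one$ has norm $O(\sqrt{\alpha n}/P)=o(\epsilon\sqrt n)$. If $\omega>0$, then $Y'$ already satisfies (\ref{equ:QJ}). If $\omega=0$, add to $X'$ the matrix $E$ of Lemma \ref{lem:gauss}(b), supported off $J$. The constraint values become $q(Y)-\sigma\one$, and $\|E\|=o(\epsilon/n)$, so that $\|E\|\le\kappa$ and $\tr E=o(\epsilon)$. This proves the claim.

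\medskip\noindent{\em Step 2: canceling the fluctuations.}
Fix any block $J$ and let $n':=|J|$. Write the $J\times J$ block of $G_i$ as $(B_i+B_i^T)/2$, where $B_i$ has independent standard entries. Let $A_i^J$ be $A_i$ with this part of the noise removed, and let $q^J$ be the corresponding constraint map. Condition on the $A_i^J$. Suppose that $Y_J=Y(x,X)$ exists and that $\Gamma(A^J,a)\le\Gamma$, where $\Gamma$ is a large constant times $\sqrt{\alpha n}$. The second condition holds for every $J$ on the event of Lemma \ref{lem:gauss}(a). Put $\Lambda:=\Gamma/\sqrt{n'}=O(P^{3/2})$.

Let $\xi$ and $v$ be standard Gaussian vectors supported off $J$ and on $J$, respectively. Define $u$, $\chi_i$, and the weights as in Lemma \ref{lem:mult}, applied to $q^J$, and set
\[
\hat x:=u+\sqrt{\eta/n'}\,v,\qquad \hat Y:=Y(x,\hat X),\qquad\hat X:=X+(\eta/n')I_J,
\]
where $I_J$ is the coordinate projection. Thus $\hat Y$ contains the first two moments of $\hat x$. Consider the deviations
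\[
\Delta_0:=q_0(\hat x)-q_0(\hat Y),\qquad
\Delta_i:=q_i(\hat x)-q_i^J(\hat Y),\qquad
\Delta_{m+1}:=\|\hat x\|^2-\tr\hat X .
\]
The first and last do not involve $B$ and have $L^2$ norm $O(\sqrt{\kappa+\eta})$. For $1\le i\le m$,
\[
\Delta_i=\chi_i+\frac{\eta}{n'}v^TB_iv+e_i,\qquad
e_i:=2\sqrt{\frac\eta{n'}}\,v^T(A_i^Ju+a_i)+\frac\eta{n'}\big(v^TA_i^Jv-A_i^J\bullet I_J\big),
\]
and $\|e_i\|_2=O(\Lambda\sqrt\eta)$.

We apply Theorem \ref{the:tool} with $z=(\xi,v)$, $N=n^{10}$, degree $2d$, the polynomials $2\Delta_i/\tau$, and the shifts
\[
h_i:=-\frac{\chi_i}{\eta n'}\,vv^T
\]
of the matrices $B_i$. The bounds on the number of polynomials and on their coefficients clearly hold, and $\ell=O(P)$. By Lemma \ref{lem:mult}, condition (\ref{equ:H1}) follows from
\[
\ell^{13}\cdot\ell^{10}\Lambda\kappa^{1/6}/\eta=O(P^{23+3/2-60+26})=o(1).
\]
Replacing $B_i$ by $B_i+h_i$ turns $\Delta_i$ into
\[
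\chi_i\Big(1-\frac{\|v\|^4}{n'^2}\Big)+\frac\eta{n'}v^TB_iv+e_i .
\]
Here $\|\chi_i\|_2=O(\Gamma\sqrt\kappa)$, and the independent factor in parentheses has $L^2$ norm $O(n'^{-1/2})$. The middle term has $L^2$ norm $O(\eta)$. So every shifted deviation has $L^2$ norm $O(\Lambda\sqrt\eta)$ and degree at most $6$. By hypercontractivity, condition (\ref{equ:H2}) follows from
\[
\ell^9\Lambda\sqrt\eta/\tau=O(P^{9+3/2-13+2})=o(1).
\]
Thus, with conditional probability at least $1-2n^{-10}$, there is $L$ with $L(1)=1$ such that
\begin{equation}\label{equ:small}
L(f^2)\ge0,\qquad L(\Delta_i^2f^2)\le\tau^2L(f^2)\qquad(0\le i\le m+1,\ \deg f\le2d).
\end{equation}
We take a union bound over the $T\le n$ blocks, so that (\ref{equ:small}) is available for the block in (\ref{equ:goodJ}).

\medskip\noindent{\em Step 3: feasibility at level $d$.}
For that block, define $b_i':=\max\{b_i,\,q_i^J(\hat Y)+\sigma\}$. Since $q_i^J(\hat Y)=q_i(Y_J)+(\eta/n')\bar A_i\bullet I_J$, we have $\|b'-b\|\le\omega+\eta\,\Gamma(\bar A,0)$. This is at most $\epsilon\sqrt n$, and it is $0$ when all $\bar A_i=0$.

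For the right-hand sides $(b',t+\epsilon)$, each constraint polynomial has the form $g_i(\hat x)=s_i-\Delta_i$ with a constant $s_i\ge\sigma$. Let $k+\deg f\le d$. Repeated use of (\ref{equ:small}) and Cauchy--Schwarz gives $|L(\Delta_{i_1}\cdots\Delta_{i_j}f^2)|\le\tau^jL(f^2)$ for $j\le k$. Expanding the product and using $\tau/\sigma\le1/(2d)$, we obtain
\[
L\big(g_{i_1}(\hat x)\cdots g_{i_k}(\hat x)f^2\big)\ge
s_{i_1}\cdots s_{i_k}\Big(2-\Big(1+\frac1{2d}\Big)^d\Big)L(f^2)\ge0 .
\]
Since $\hat x$ is affine in $z$, the functional $f\mapsto L(f(\hat x))$ is feasible at level $d$. Its objective value is at most $q_0(Y_J)+\eta+\tau$, and (\ref{equ:goodJ}) completes the proof.
\end{proof}

\subsection{Balls, half-spaces, and repeated eigenvalues}

For two familiar classes, the cap is free. The first consists of intersections of balls, complements of balls, and half-spaces, as in \cite[Section 2.3]{BY}. The second consists of QCQPs with quadratic eigenvalue multiplicity at least $k$ \cite{WK1}.

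\begin{corollary}\label{cor:mult}
In the setting of Theorem \ref{the:main}, let $k\ge P^{360}$. Suppose either that each $\bar A_i$ is a multiple of $I$ and the least eigenvalue of $C$ has multiplicity at least $k$, or that $C$ and all $\bar A_i$ have the form $I_k\otimes(\cdot)$. Then, with probability $1-O(1/n)$, there is $b'\ge b$ with $\|b'-b\|=O(\sqrt{(m+n)\log n})$ such that $\Las_d(b',t+\epsilon)$ exceeds the Shor bound of the unperturbed instance by at most $\epsilon$.
\end{corollary}

\begin{proof}
Take an optimal $Y$ for the unperturbed Shor relaxation, if one exists. In the first case, spread $\tr W$ evenly over the least eigenspace of $C$. In the second, replace $W$ by $I_k\otimes\bar W$, where $\bar W$ is the average of its $k$ diagonal blocks. The result is still optimal and has $\|W\|\le1/k\le\kappa$. With probability $1-O(1/n)$, we have $G_i\bullet X\le3\sqrt{\log n}$ for all $i$. Now apply Theorem \ref{the:main} with $b+3\sqrt{\log n}\,\one$ in place of $b$.
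\end{proof}

The noise cannot be omitted. For example, minimize $-x^Tx$ over the unit ball subject to $\pm\sqrt{\alpha n}\,x_j\le0$ for all $j$, with $\alpha=n^{1/1000}$. The Shor bound is $-1$. Without noise, and for any $b'$ as in the corollary, the products of opposite constraints give the level-2 bound $-O(\log(n)/\alpha)=-o(1)$. With noise, whose relative size is $O(\alpha^{-1/2})$, the corollary gives such a $b'$ for which the bound at level $\lfloor n^{1/1000}\rfloor$ is still at most $-1+\epsilon$, for any fixed $\epsilon$.

\section{Random QCQPs}\label{sec:random}

We now let the data be
\begin{equation}\label{equ:model}
A_i=G_i,\qquad a_i\sim N(0,\beta^2I),\qquad C=\gamma I+\beta_0G_0/\sqrt n,
\end{equation}
where $G_0,\ldots,G_m$ are standard Gaussian, all random data are independent, and $0\le\beta\le1$, $|\gamma|\le\frac12$, $0\le\beta_0\le\frac14$. The vectors $b$ and $c$ are fixed, with $\|c\|\le1$. This model includes linear objectives, nearest-point problems, and random indefinite objectives. With probability $1-e^{-\Omega(n)}$ we have $\|G_0\|\le2\sqrt n$, and hence $\|C\|\le1$.

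\begin{theorem}\label{the:random}
Let $\delta:=1/20000$ and $\epsilon:=n^{-\delta}$. In the model (\ref{equ:model}) with $m\le n^{1+\delta}$, with probability $1-O(1/n)$, every level $d\le n^\delta$ satisfies
\[
\Las_1(b,1)\le\Las_d(b,1)\le\Las_1(b,1-2\epsilon)+2\epsilon .
\]
If $b\ge0$, then $\Las_d(b,1)\le\Las_1(b,1)+8\epsilon$.
\end{theorem}

In particular, for $b\ge0$, the gap between the optimal value of (\ref{equ:qcqp}) and the level-$d$ bound tends to $0$ in probability if and only if the gap of the Shor relaxation does.

The proof uses the convex Gaussian min--max theorem of Gordon \cite{Gordon} and Thrampoulidis, Oymak, and Hassibi \cite{TOH}.

\begin{lemma}[see \cite{Gordon,TOH}]\label{lem:cgmt}
Let $\Omega$ and $\Omega'$ be compact sets in Euclidean spaces, $\varphi$ a linear map, and $F$ a continuous function. Let the matrix $\Xi$ and the vectors $\xi,g$ have independent standard Gaussian entries. Define
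\begin{align*}
\Phi&:=\min_{Y\in\Omega}\max_{y\in\Omega'}\ y^T\Xi\varphi(Y)+F(Y,y),\\
\tilde\Phi&:=\min_{Y\in\Omega}\max_{y\in\Omega'}\ \|y\|\,\xi^T\varphi(Y)+\|\varphi(Y)\|\,g^Ty+F(Y,y).
\end{align*}
Then $\Prob(\Phi<s)\le2\Prob(\tilde\Phi\le s)$ for all $s$. If the sets are convex and $F$ is convex--concave, then also $\Prob(\Phi>s)\le2\Prob(\tilde\Phi\ge s)$.
\end{lemma}

\noindent The cited statement has $\varphi$ equal to the identity. An injective $\varphi$ is a change of variables, and the general case follows by using $(\varphi(Y),\epsilon'Y)$ and letting $\epsilon'\to0$.

\begin{lemma}\label{lem:diffuse}
Let $\mu:=n^{-1/15}$, $m\le n^{3/2}$, and $\frac12\le t\le1$. In the model (\ref{equ:model}), with probability $1-O(1/n)$,
\[
\Shor_{2\mu}(b,t+O(\mu))\le\Las_1(b,t)+O(\mu).
\]
\end{lemma}

\begin{proof}
Let $\Omega:=\{Y(x,X)\succeq0:\tr X\le t\}$ and $\Omega_1:=\{Y\in\Omega:\|W\|\ge\mu\}$. We first show that the minimum over $\Omega$ of
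\[
\Psi(Y):=q_0(Y)+\mu\|X\|_F^2+\frac1{\mu\sqrt n}\|(q(Y)-b)_+\|
\]
is not attained in $\Omega_1$. Conditionally on $C$, Lemma \ref{lem:cgmt} applies with $\varphi(Y)=(X,2\beta x)$ and $\Omega'=\{y\ge0:\|y\|\le1/(\mu\sqrt n)\}$. The comparison objective is
\[
\tilde\Psi(Y):=q_0(Y)+\mu\|X\|_F^2+\frac1{\mu\sqrt n}
\Big(G\bullet X+2\beta\,g'^Tx+\psi\big(\|\varphi(Y)\|g-b\big)\Big)_+,
\]
where $G,g',g$ are independent and standard Gaussian, and $\psi(r):=\max\{y^Tr:y\ge0,\ \|y\|=1\}$. The following two facts hold with probability $1-O(n^{-4})$ over $(C,G,g)$.

\smallskip
(i) {\em For $0\le s'\le s\le3$, we have $\psi(s'g-b)\le\psi(sg-b)+O(\sqrt{\log n})$.} Indeed, $s\mapsto\EE\psi(sg-b)$ is convex and even, hence nondecreasing for $s\ge0$. Since $\psi$ is $1$-Lipschitz, the claim follows from concentration on a grid of mesh $1/n$ and the bound $\|g\|\le n$.

\smallskip
(ii) {\em For every $W\succeq0$ with $\tr W\le1$, there is $W'\succeq0$ of the same trace such that $\|W'\|\le n^{-1/2}$ and both $C\bullet(W'-W)$ and $G\bullet(W'-W)/\sqrt n$ are at most $O(n^{-1/3})$.} For $\nu\in[0,1]$, the matrix $C_\nu:=\nu C+(1-\nu)G/\sqrt n$ is a multiple of $I$ plus a standard Gaussian matrix scaled by at most $n^{-1/2}$. By eigenvalue rigidity \cite{EYY}, its $\lceil\sqrt n\rceil$ smallest eigenvalues lie in an interval of length $O(n^{-1/3})$ with probability $1-O(n^{-10})$. A grid of mesh $1/n$ extends this to all $\nu$ at once. Spreading $\tr W$ evenly over the corresponding eigenvectors gives $\max_\nu\min_{W'}C_\nu\bullet(W'-W)\le O(n^{-1/3})$. The admissible $W'$ form a compact convex set, so the minimax theorem proves (ii).

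\smallskip
Given $Y\in\Omega_1$, let $X':=xx^T+W'$ and $Y':=Y(x,X')\in\Omega$. We have $\|X\|_F^2\ge\|x\|^4+\mu^2$ and $\|X'\|_F^2\le\|x\|^4+3n^{-1/2}$. Hence $\|X'\|_F^2\le\|X\|_F^2-\mu^2/2$ and $\|\varphi(Y')\|\le\|\varphi(Y)\|\le3$. Since $n^{-1/3}=\mu^5$, facts (i) and (ii) give $\tilde\Psi(Y')\le\tilde\Psi(Y)-\mu^3/2+O(\mu^4)$. Thus
\begin{equation}\label{equ:sep}
\min_{\Omega_1}\tilde\Psi\ge\min_\Omega\tilde\Psi+\mu^3/3 .
\end{equation}
For all $C$ outside a set of probability $O(n^{-2})$, inequality (\ref{equ:sep}) has conditional probability $1-O(n^{-2})$. Fix such a $C$, and let $s_0$ be the conditional mean of $\min_\Omega\tilde\Psi$. This minimum is an $O(1/(\mu\sqrt n))$-Lipschitz function of $(G,g',g)$, so it is within $\mu^4$ of $s_0$ with probability $1-O(n^{-2})$. The two parts of Lemma \ref{lem:cgmt} now give, with probability $1-O(n^{-2})$,
\[
\min_\Omega\Psi\le s_0+2\mu^4<s_0+\mu^3/4\le\min_{\Omega_1}\Psi .
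\]

So a minimizer $Y$ of $\Psi$ has $\|W\|<\mu$. We may assume that $\Las_1(b,t)$ is finite. Then $\Psi(Y)\le\Las_1(b,t)+\mu$. As $|q_0|\le3$ on $\Omega$, this implies
\[
q_0(Y)\le\Las_1(b,t)+\mu,\qquad\|(q(Y)-b)_+\|\le7\mu\sqrt n .
\]
By Lemma \ref{lem:gauss}(b), we can remove the violation by adding to $X$ a matrix $E\succeq0$ with $\|E\|=O(\mu/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:random}]
The bounds increase with the level, so it suffices to take $d=\lfloor n^\delta\rfloor$. With probability $1-e^{-\Omega(n)}$, we have $\|C\|\le1$ and $\Gamma(0,a)\le2(\sqrt m+\sqrt n)$. Conditionally on such $C$ and $a$, Assumption \ref{ass:noise} holds with $\bar A_i=0$ and $\alpha=16n^\delta$. Then $P=O(n^{3\delta}\log n)$, and $\kappa=P^{-360}\ge2\mu$ because $1080\,\delta<1/15$. Since $\mu=o(\epsilon)$, Theorem \ref{the:main} and Lemma \ref{lem:diffuse} give
\[
\Las_d(b,1)\le\Shor_{2\mu}(b,1-\epsilon)+\epsilon\le\Las_1(b,1-2\epsilon)+2\epsilon .
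\]
If $b\ge0$, then $Y(0,0)$ is feasible for (\ref{equ:shor}). Mixing an optimal solution with it shows that $\Las_1(b,1-2\epsilon)\le(1-2\epsilon)\Las_1(b,1)\le\Las_1(b,1)+6\epsilon$.
\end{proof}

\subsection{Two examples}

Consider the constraints $x^TG_ix\le1/\alpha$ for $i\le m=\alpha n$, together with $x^Tx\le1$. The origin is strictly feasible. Our first example shows that all the levels in Theorem \ref{the:random} can be far from exact, even for a convex objective. The second shows that the restriction on $C$ in that theorem cannot simply be dropped.

\begin{proposition}\label{pro:examples}
For these constraints, each of the following holds with probability $1-O(1/n)$.
\begin{enumerate}
\item[(a)] Let $64\le\alpha\le n^\delta$, $C=0$, and $\|c\|=1$. Then the optimal value is at least $-4\alpha^{-1/2}$, while $\Las_d(b,1)\le-\Omega(\alpha^{-1/4})$ for all $d\le n^\delta$.
\item[(b)] Let $\alpha=3600$, $c=0$, and $C=-\Pi$, where $\Pi$ is a fixed orthogonal projection whose rank $k$ exceeds an absolute constant. Then $\Las_d(b,1)\le-0.4$ if $d=1$ or $(10\alpha d\log n)^{360}\le k$, while $\Las_d(b,1)\ge-0.3$ for some $d=O(k^4)$.
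\end{enumerate}
\end{proposition}

\begin{proof}
With probability $1-e^{-\Omega(n)}$, standard Gaussian $g\in\RR^m$ and $G\in\SSS^n$ satisfy $\|g_+\|\ge\sqrt m/2$ and $\|G\|<2\sqrt n$. So the first part of Lemma \ref{lem:cgmt}, with $F=-\frac12\sqrt m\,\|X\|_F$, gives
\begin{equation}\label{equ:gordon}
\|((G_i\bullet X)_i)_+\|\ge\tfrac12\sqrt m\,\|X\|_F-2\sqrt n
\qquad\text{for all }X\succeq0\text{ with }\tr X\le1 .
\end{equation}

(a) For a feasible $x\ne0$, applying (\ref{equ:gordon}) to $xx^T/\|x\|^2$ gives $\|x\|^2\le4/\alpha$. This bounds the optimal value. For the relaxation, take $x=-sc$, so that $\|q(x)\|\le2s^2\sqrt m$ with high probability. Lemma \ref{lem:gauss}(b) provides $E\succeq0$ with $G_i\bullet(xx^T+E)=0$ and $\tr E=O(s^2\sqrt\alpha)$. So we can take $s=\Omega(\alpha^{-1/4})$ and obtain $\Las_1(b,1)\le-2s$. Now apply Theorem \ref{the:random}.

(b) The vector $(G_i\bullet\Pi/(2k))_i$ has norm at most $\sqrt{m/k}$ with high probability. Lemma \ref{lem:gauss}(b) cancels it with some $E\succeq0$ of norm at most $0.4/n$. The point $Y(0,\Pi/(2k)+E)$ shows that $\Shor_{1/k}(b,0.9)\le-1/2$, and Theorem \ref{the:main} with $\epsilon=0.1$ gives the first claim. By (\ref{equ:gordon}), every feasible point of (\ref{equ:shor}) has $\|x\|^2\le\|X\|_F\le6/\sqrt\alpha=0.1$. Hence $\Shor_{1/(10k)}(b,1)\ge-0.2$, and Proposition \ref{pro:lower} gives the second claim.
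\end{proof}

We have not tried to optimize the exponents in Theorems \ref{the:main} and \ref{the:random}, and the results are asymptotic in nature. The best exponent relating the level $d$ to the cap $\kappa$ remains open. So does the case of exact equality constraints, since Step 3 in the proof of Theorem \ref{the:main} needs a small slack in every inequality.

\end{document}
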